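# Error Bounds and Local Controllability under State Constraints: The Exact Range of the Fréchet Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosch, Jourani and Henrion showed that a condition on the limiting Fréchet normal cone to a closed set of trajectories in $W^{1,p}$ implies local controllability under endpoint constraints. We determine when this remains true if a smooth inequality state constraint is added on a closed set $E$ of times. Consider all differential inclusions with a given concave modulus of continuity $\omega$ in the state and velocities bounded by a multiple of a given function $R(t)\in[1,\infty]$. The criterion is valid for this class if and only if $p>1$, or $\omega$ satisfies Osgood's condition, or $E$ has only countably many points near which $R$ is not summable. The same alternative governs the corresponding error bound and the Fritz John rule. In every remaining case we construct a control-affine counterexample in $\mathbb R^4$.

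**Key Words.** Error bounds, Limiting Fréchet normal cone, State constraints, Local controllability, Osgood condition.

**AMS Classification.** 49J52, 34A60, 93B05, 90C31.

## 1. Introduction

Consider the control system

$$\dot x(t)\in F(t,x(t))\quad\text{a.e. on } I=[0,1],\qquad (x(0),x(1))\in S, \tag{1}$$

where the values of $F$ may be nonconvex and unbounded. Let $C\subset W^{1,p}$ be the set of trajectories of the inclusion. Bosch, Jourani and Henrion [4, Theorems 17 and 19] proved that (1) is locally controllable at a solution $z$ if no nonzero limiting normal to $S$ is balanced by a limiting Fréchet normal to $C$ at $z$. They assume only that $C$ is closed. They also allow $p=1$, although $W^{1,1}$ is not an Asplund space.

Their proof works because the endpoint mapping has finite-dimensional range. That is in general no longer so when (1) is supplemented by a state constraint

$$h(t,x(t))\le 0,\qquad \forall t\in E, \tag{2}$$

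where $E\subset I$ is closed. For infinite-dimensional ranges, [4] and [12] use the approximate normal cone instead. This can lose all information: that cone is the whole dual space already for $\dot x\in\{-1,0,1\}$, $x(0)=0$ (Example 8).

We determine how far the Fréchet criterion extends to (1)–(2). Fix a concave modulus $\omega$ for the dependence of $F$ on $x$, and a velocity bound $R\colon I\to[1,\infty]$. Let $\Sigma(R)$ be the set of times near which $R$ is not summable. The main result, Theorem 11, says that the criterion is valid for all such inclusions if and only if

$$p>1,\qquad\text{or}\qquad \int_0^1\frac{ds}{\omega(s)}=\infty,\qquad\text{or}\qquad E\cap\Sigma(R)\ \text{is countable}. \tag{3}$$

For instance, take $p=1$ and no velocity bound. The criterion then holds for Lipschitz dynamics and every $E$. For Hölder dynamics of any exponent below one, it holds exactly when $E$ is countable.

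In Asplund spaces, criteria of this type come from the calculus of Mordukhovich and Shao [17]. Fréchet conditions on an arbitrary domain with a smooth range space appear in Gfrerer [9]; see also Kruger [14]. The cases where $1<p<\infty$ or $E$ is countable are within reach of those methods. Our contribution is the remaining positive cases and, above all, the necessity of (3).

It is known that the Fréchet calculus fails for suitable closed sets in every non-Asplund space [16], [18]; see [20] for recent results of this kind. Jourani and Thibault [13] showed that approximate and limiting subdifferentials of integral functionals can differ. Neither fact decides our question, because trajectory sets are special and because the criterion can be valid when the two cones differ. Controllability conditions of another form, using adjoint arcs or Clarke tangent cones for Lipschitz dynamics, are given in [8] and [2]. The counterexamples of [1] concern linear $W^{1,1}$ estimates for several state constraints under inward pointing conditions.

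Section 2 fixes notation. Section 3 gives an error bound in general Banach spaces, and Section 4 applies it to (1)–(2). The counterexample occupies Section 5. Section 6 contains the characterization and a variant for two-point conditions.

## 2. Notation and Preliminaries

The letters $X$ and $Y$ denote Banach spaces, and $B(x,r)$ is a closed ball. We put $d(x,\emptyset)=+\infty$ and $s^\pm=\max(\pm s,0)$. Countable sets may be finite or empty.

Let $\Omega\subset X$ be closed and $x\in\Omega$. The set $N^\varepsilon(\Omega,x)$ of Fréchet $\varepsilon$-normals consists of those $\xi\in X^*$ for which

$$\langle \xi,x'-x\rangle\le \varepsilon\|x'-x\|+o(\|x'-x\|),\qquad x'\in\Omega .$$

As in [4], the limiting Fréchet normal cone $N_{\rm F}(\Omega,x)$ is the set of weak-star limits of sequences $\xi_n\in N^{\varepsilon_n}(\Omega,x_n)$, where $x_n\to x$ in $\Omega$ and $\varepsilon_n\to0^+$. For a convex set $D$, the normal cone of convex analysis is denoted by $N(D,y)$.

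A set $D\subset Y$ is *compactly epi-Lipschitzian* at $\bar y\in D$ [3] if there are $\gamma>0$ and a compact set $H$ such that

$$D\cap B(\bar y,\gamma)+B(0,t\gamma)\subset D-tH,\qquad 0<t<\gamma .$$

We use Ekeland's principle [6] in the following form. Let $\Psi$ be lower semicontinuous and bounded below on a complete metric space with metric $\rho$, and let $\Psi(a)<\infty$. Then some point $b$ satisfies $\Psi(b)+\rho(a,b)\le\Psi(a)$ and minimizes $\Psi+\rho(\cdot,b)$.

For $1\le p\le\infty$, the space $W^{1,p}=W^{1,p}(I,\mathbb R^n)$ has the norm $\|x\|=|x(0)|+\|\dot x\|_{L^p}$, which dominates $\|x\|_\infty$. The space of continuous real functions on $E$ is $\mathcal C(E)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is subadditive, and

$$\omega(s)\le\omega(\sigma)(1+s/\sigma),\qquad \min(1,s)\le\omega(s)/\omega(1)\qquad(s\ge0,\ \sigma>0). \tag{4}$$

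It is an *Osgood modulus* if $\int_0^1ds/\omega(s)=\infty$.

For measurable $R\colon I\to[1,\infty]$, we define $\Sigma(R)$ as the set of $t\in I$ such that $\int_{J\cap I}R=\infty$ for every open interval $J\ni t$. This set is closed, and it equals $I$ when $R\equiv\infty$.

The following existence theorem is classical. It follows from Fryszkowski's selection theorem [7] and Schauder's theorem; see also [5, Section 6].

**Proposition 1.** *Let $H\colon I\times\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact values. Suppose that $H$ is Lebesgue–Borel measurable, lower semicontinuous in $x$, and bounded by a summable function of $t$. Then $\dot x\in H(t,x)$ has a solution on $I$ for every initial value.*

## 3. Error Bounds Using Fréchet Normals

Let $\Omega\subset X$ and $D\subset Y$ be closed, let $g\colon X\to Y$, and put

$$\Gamma(u)=\{x\in\Omega: g(x)+u\in D\},\qquad u\in Y.$$

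We first produce Fréchet normals from countably many smooth functions. The device of making a countable maximum locally finite is borrowed from renorming theory; see [10].

**Lemma 2.** *Let $f_1,f_2,\dots$ be $\mathcal C^1$ functions on $X$ whose supremum $f$ is continuous and attained at every point. Let $x_0\in\Omega$, $c\in\mathbb R$ and $\varepsilon,\delta>0$ satisfy*

$$f(x_0)\le c,\qquad f\ge c-\varepsilon\delta\quad\text{on }\Omega\cap B(x_0,\delta).$$

*Then there exist $\hat x\in\Omega\cap B(x_0,\delta)$ and a finite convex combination $\hat f$ of the $f_j$ such that*

$$\hat f(\hat x)\ge c-2\varepsilon\delta,\qquad -D\hat f(\hat x)\in N^{8\varepsilon}(\Omega,\hat x).$$

*Proof.* Put $\eta=\varepsilon\delta$. On $(\Omega\cap B(x_0,\delta))\times\mathbb R$ consider the lower semicontinuous function

$$\Psi(x,s)=s+3\eta\sum_{j\ge1}\Big[\Big(1+\frac{j(f_j(x)-s)}{\eta}\Big)^+\Big]^2 .$$

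We have $\Psi(x_0,c+\eta)=c+\eta$. If $s>f(x)$, then $\Psi(x,s)>c-\eta$. If $s\le f(x)$, a term with $f_j(x)=f(x)$ gives $\Psi(x,s)\ge f(x)+3\eta\ge c+2\eta$.

Apply Ekeland's principle from $(x_0,c+\eta)$ with the metric $4\varepsilon\|x-x'\|+|s-s'|/2$. The resulting point $(\hat x,\hat s)$ satisfies $\|\hat x-x_0\|\le\delta/2$ and $\hat s>f(\hat x)$. Since $f$ is continuous, all but finitely many terms of the series vanish on a neighborhood of this point. So $\Psi$ is $\mathcal C^1$ there.

Put $\theta_j=6j\,(1+j(f_j(\hat x)-\hat s)/\eta)^+$. Minimality in $s$ and in $x$ gives

$$\Big|1-\sum_j\theta_j\Big|\le\frac12,\qquad -\sum_j\theta_jDf_j(\hat x)\in N^{4\varepsilon}(\Omega,\hat x).$$

Moreover, $\theta_j>0$ implies $f_j(\hat x)>\hat s-\eta>c-2\eta$. Take $\hat f=\sum\theta_jf_j/\sum\theta_j$. □

We need two definitions. Let $T\colon X\to Y$ be bounded and linear. We call $\Omega$ *finitely convex at $x_0\in\Omega$ for $T$* if, for every $\gamma>0$, there are arbitrarily small $\delta>0$ such that $\Omega\cap B(x_0,\delta)$ is a finite union of sets $A$ with

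$$T(\operatorname{co}A)\subset T(\Omega\cap B(x_0,2\delta))+B(0,\gamma\delta). \tag{5}$$

This holds for every $\Omega$ when $T$ is compact, since the sets $T(A)$ can then be given diameter at most $\gamma\delta$.

A *countable minorant* is a function $\varphi=\sup_j\ell_j$ on $Y$, where $\ell_1,\ell_2,\dots$ are continuous affine functions with $\ell_j\le d(\cdot,D)$ and the supremum is attained everywhere. Each $\ell_j$ is $1$-Lipschitz, and hence so is $\varphi$.

**Theorem 3.** *Suppose that:*

(i) *$Y$ is separable, $g$ is of class $\mathcal C^1$, and $\bar x\in\Gamma(0)$.*

(ii) *$D$ is convex and compactly epi-Lipschitzian at $g(\bar x)$.*

(iii) *For some neighborhood $V$ of $\bar x$, one of the following holds.*

- (A) *At every $x\in\Omega\cap V$, the set $\Omega$ is finitely convex for $Dg(x)$.*
- (B) *For every $u\in Y$ and $\eta>0$, there is a countable minorant $\varphi$ with $\varphi(g(x)+u)\ge d(g(x)+u,D)-\eta$ for all $x\in\Omega\cap V$.*

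*Then $(\beta_0)\Longrightarrow(\alpha_0)$, where*

$(\alpha_0)$ *there exist $a,r>0$ such that $d(x,\Gamma(u))\le a\,d(g(x)+u,D)$ for all $x\in\Omega\cap B(\bar x,r)$ and $u\in B(0,r)$;*

$(\beta_0)$ *no nonzero $\lambda\in N(D,g(\bar x))$ satisfies $-\lambda\circ Dg(\bar x)\in N_{\rm F}(\Omega,\bar x)$.*

*Proof.* Suppose that $(\alpha_0)$ fails. Then there are $x_n'\to\bar x$ in $\Omega$ and $u_n\to0$ with

$$d(x_n',\Gamma(u_n))>n\rho_n,\qquad \rho_n:=d(g(x_n')+u_n,D)\to0 .$$

As in [4, Theorem 2], apply Ekeland's principle with the constant $\varepsilon_n=\max(1/n,\sqrt{\rho_n})$. It gives $x_n\in\Omega$ with $\|x_n-x_n'\|\le\min(n\rho_n,\sqrt{\rho_n})$ and

$$d(g(x)+u_n,D)\ge d(g(x_n)+u_n,D)-\varepsilon_n\|x-x_n\|,\qquad\forall x\in\Omega. \tag{6}$$

In particular, $x_n\to\bar x$ and $x_n\notin\Gamma(u_n)$.

Fix a large $n$, and write $\varepsilon=\varepsilon_n$ and $c=d(g(x_n)+u_n,D)>0$. We claim that for arbitrarily small $\delta$ there is a countable minorant $\varphi$ with

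$$\varphi(g(x)+u_n)\ge c-6\varepsilon\delta,\qquad\forall x\in\Omega\cap B(x_n,\delta). \tag{7}$$

Under (B) this follows from (6), with $\eta=\varepsilon\delta$.

Under (A), put $T=Dg(x_n)$ and $L(x)=g(x_n)+u_n+T(x-x_n)$. Choose $\delta$ as in (5) for $\gamma=\varepsilon$, so small that $5\varepsilon\delta<c$ and

$$\|g(x)+u_n-L(x)\|\le\varepsilon\|x-x_n\|\quad\text{on }B(x_n,2\delta).$$

By (6), $d(L(x),D)\ge c-4\varepsilon\delta$ on $\Omega\cap B(x_n,2\delta)$. Hence, for each nonempty piece $A$, the convex set $L(\operatorname{co}A)$ misses the open convex set $\{y:d(y,D)<c-5\varepsilon\delta\}$. Separation gives a functional $\lambda_A$ of norm one such that

$$\ell_A(y):=\langle\lambda_A,y\rangle-\sup_D\lambda_A$$

is at least $c-5\varepsilon\delta$ on $L(A)$. Also $\ell_A\le d(\cdot,D)$. So $\varphi=\max_A\ell_A$ satisfies (7).

Now take $\delta\le1/n$ in (7), so small that $12\varepsilon\delta\le c/4$ and $d(g(x)+u_n,D)\le3c/2$ on $B(x_n,\delta)$. Apply Lemma 2 to $f_j=\ell_j(g(\cdot)+u_n)$, with $6\varepsilon$ in place of $\varepsilon$. We get $\hat x_n\in\Omega\cap B(x_n,\delta)$ and an affine function $\ell\le d(\cdot,D)$, with linear part $\lambda_n$, such that

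$$-\lambda_n\circ Dg(\hat x_n)\in N^{48\varepsilon_n}(\Omega,\hat x_n),\qquad \ell(b_n)\ge 3c/4, \tag{8}$$

where $b_n=g(\hat x_n)+u_n$. Since $\ell\le0$ on $D$,

$$\langle\lambda_n,b_n-y\rangle\ge\tfrac12d(b_n,D)>0,\qquad\forall y\in D. \tag{9}$$

Thus $\frac12\le\|\lambda_n\|\le1$.

A subsequence of $(\lambda_n)$ converges weak-star to some $\lambda$. By (8) and (9), $\lambda\in N(D,g(\bar x))$ and $-\lambda\circ Dg(\bar x)\in N_{\rm F}(\Omega,\bar x)$.

By (ii), $B(g(\bar x),r)\subset D-H$ for some $r>0$ and some compact set $H$. Together with (9), this gives

$$r/2\le\|b_n-g(\bar x)\|+\max_{v\in H}|\langle\lambda_n,v\rangle| .$$

The subsequence converges uniformly on $H$, so $\lambda\ne0$. Therefore $(\beta_0)$ fails. □

## 4. Error Bounds for Differential Inclusions

From now on we make the following standing assumptions.

- The mapping $F\colon I\times\mathbb R^n\rightrightarrows\mathbb R^n$ has nonempty values and is measurable in $t$, and each $F(t,\cdot)$ has closed graph.
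- The sets $C_0\subset\mathbb R^n$, $S\subset\mathbb R^{2n}$ and $E\subset I$ are nonempty and closed.
- The function $h\colon E\times\mathbb R^n\to\mathbb R$ and its gradient $\nabla_xh$ are continuous.

Put $w(x)=(x(0),x(1))$ and

$$C=\{x\in W^{1,p}: x(0)\in C_0,\ \dot x(t)\in F(t,x(t))\text{ a.e.}\}.$$

This set is closed. For $y\in\mathbb R^{2n}$ and $u\in\mathcal C(E)$, let

$$G(y,u)=\{x\in C: w(x)+y\in S,\ \ h(t,x(t))+u(t)\le0\ \ \forall t\in E\}.$$

Fix $z\in G(0,0)$. A *multiplier* is a pair $(\eta,\mu)$, where $\eta\in N_{\rm F}(S,w(z))$ and $\mu$ is a finite nonnegative Borel measure concentrated on $\{t\in E:h(t,z(t))=0\}$. It defines the functional

$$\Lambda_{\eta,\mu}(x)=\langle\eta,w(x)\rangle+\int_E\langle\nabla_xh(t,z(t)),x(t)\rangle\,d\mu(t).$$

We consider three assertions.

$(\alpha)$ There exists $a>0$ such that, for all $x\in C$ near $z$ and all $(y,u)$ near $0$,

$$d(x,G(y,u))\le a\Big[d(w(x)+y,S)+\max_{t\in E}\big(h(t,x(t))+u(t)\big)^+\Big].$$

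$(\beta)$ No nonzero multiplier satisfies $-\Lambda_{\eta,\mu}\in N_{\rm F}(C,z)$.

(FJ) If $f_0\colon\mathbb R^{2n}\to\mathbb R$ is $\mathcal C^1$ and $z$ is a local minimizer of $f_0\circ w$ on $G(0,0)$, then there are $\lambda_0\ge0$ and a multiplier $(\eta,\mu)$, not both zero, with

$$-\lambda_0w^*\nabla f_0(w(z))-\Lambda_{\eta,\mu}\in N_{\rm F}(C,z).$$

For $h\equiv-1$, condition $(\beta)$ covers the hypotheses of [4, Theorems 17 and 19].

We will use two further conditions, each for all $t,x,x'$ and all $v\in F(t,x)$:

$$d(v,F(t,x'))\le(k(t)+b|v|)\,\omega(|x-x'|), \tag{H$_1$}$$

$$|v|\le cR(t). \tag{H$_2$}$$

Here $k\colon I\to[0,\infty)$ is summable, $b\ge0$ and $c>0$. For $\omega(s)=s$, (H$_1$) is a global form of the sub-Lipschitzian condition of [15].

The next lemma is an estimate of Filippov type. For such estimates and their use in relaxation, see [19] and [11].

**Lemma 4.** *Let $p=1$ and assume* (H$_1$). *Let $y\in W^{1,1}$ satisfy $y(0)\in C_0$ and $\dot y(t)\in F(t,q(t))$ a.e., where $q$ is bounded and measurable. Put $\kappa=k+b|\dot y|$, and suppose that*

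$$\int_I\kappa\,\omega(|y-q|)<\Delta<r,\qquad \int_\Delta^r\frac{ds}{\omega(s)}>\int_I\kappa .$$

*Then some $x\in C$ satisfies $\|x-y\|<r$.*

*Proof.* Let $\pi_t$ be the projection onto $B(y(t),r)$, and put $\eta=\Delta-\int_I\kappa\,\omega(|y-q|)$. Let $H(t,x)$ be the closure of the set of $v\in F(t,\pi_tx)$ such that

$$|v-\dot y(t)|<\eta+\kappa(t)\,\omega(|y(t)-q(t)|)+\kappa(t)\,\omega(|\pi_tx-y(t)|).$$

By (H$_1$) and subadditivity, these sets are nonempty for almost every $t$. On the exceptional null set put $H=\{0\}$.

Condition (H$_1$) also makes $d(v,F(t,x))$ continuous in $x$ for each $v\in\mathbb R^n$. So $F$ is jointly measurable and lower semicontinuous in $x$. Both properties pass to $H$, because the inequality above is strict and its right-hand side is measurable in $t$ and continuous in $x$. Finally, $H$ is bounded by a summable function. Proposition 1 gives a solution of $\dot x\in H(t,x)$ with $x(0)=y(0)$.

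Put $m(t)=\Delta+\int_0^t\kappa\,\omega(|x-y|)$. Then

$$|x(t)-y(t)|\le\int_0^t|\dot x-\dot y|\le m(t),$$

so $\dot m\le\kappa\,\omega(m)$. Hence $\int_\Delta^{m(1)}ds/\omega\le\int_I\kappa$, which forces $m(1)<r$. It follows that $\pi_tx(t)=x(t)$, $x\in C$ and $\|x-y\|<r$. □

The next proposition is the key to the case $p=1$. A ball of trajectories need not be compact in the uniform norm, but it splits into finitely many pieces within which velocities can be mixed.

**Proposition 5.** *Let $p=1$. Assume* (H$_1$), *where either $b=0$ and $\omega$ is an Osgood modulus, or $\omega(s)=s$. Let $x_0\in C$ and $0<\gamma<1$. Then, for all small $\delta>0$, the set $C\cap B(x_0,\delta)$ is a finite union of sets $A$ with the following property: for each $\zeta\in\operatorname{co}A$ there is $x\in C\cap B(x_0,2\delta)$ with $\|x-\zeta\|_\infty\le\gamma\delta$.*

*Proof.* Put $\kappa_0=k+b|\dot x_0|$ and $K=\|\kappa_0\|_{L^1}+2b+1$. For small $\delta\le1$ we can choose $\sigma\in(0,\gamma\delta/4)$ such that

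$$\Delta:=2K\omega(\sigma)+2b\delta\,\omega(3\delta)<\frac{\gamma\delta}2,\qquad\int_\Delta^{\gamma\delta/2}\frac{ds}{\omega(s)}>K. \tag{10}$$

In the Osgood case, any sufficiently small $\sigma$ works. If $\omega(s)=s$, take $\sigma=\delta^2$, so that $\Delta=(2K+6b)\delta^2$.

By Helly's theorem and dominated convergence, $B(x_0,\delta)$ is totally bounded for the seminorm

$$\nu(x)=|x(0)|+\int_I\kappa_0|x|.$$

Split $C\cap B(x_0,\delta)$ into finitely many sets $A$ of $\nu$-diameter less than $\sigma$. Let $\zeta=\sum_{i=1}^N\theta_ix_i$ be a convex combination of points of one such set. Then $\nu(\zeta-x_i)<\sigma$ for $i=1,\dots,N$.

Divide $I$ into $m$ equal intervals, and divide each of them into consecutive parts of relative lengths $\theta_1,\dots,\theta_N$. Let $i_m(t)\in\{1,\dots,N\}$ be the index of the part containing $t$. As $m\to\infty$, the characteristic function of $\{i_m=i\}$ converges weak-star in $L^\infty$ to $\theta_i$. Define

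$$q_m(t)=x_{i_m(t)}(t),\qquad y_m(t)=x_1(0)+\int_0^t\dot x_{i_m(s)}(s)\,ds .$$

Then $y_m(0)\in C_0$ and $\dot y_m\in F(t,q_m)$ a.e. The arcs $y_m$ are equicontinuous and converge uniformly to $\zeta'=\zeta+x_1(0)-\zeta(0)$. Moreover,

$$\lim_m\|y_m-x_0\|=|x_1(0)-x_0(0)|+\sum_i\theta_i\|\dot x_i-\dot x_0\|_{L^1}\le\delta+\sigma,$$

$$\lim_m\int_I\kappa_0|y_m-q_m|=\sum_i\theta_i\int_I\kappa_0|\zeta'-x_i|<K\sigma .$$

For large $m$, the functions $y=y_m$ and $q=q_m$ therefore satisfy

$$\|y-\zeta\|_\infty\le\frac{\gamma\delta}2,\qquad\|y-x_0\|\le\frac{3\delta}2,\qquad|y-q|\le3\delta,\qquad\int_I\kappa_0|y-q|<K\sigma .$$

We have $\kappa:=k+b|\dot y|\le\kappa_0+b|\dot y-\dot x_0|$. Hence $\int_I\kappa\le K$, and (4) gives $\int_I\kappa\,\omega(|y-q|)<\Delta$. By (10) and Lemma 4, there is $x\in C$ with $\|x-y\|<\gamma\delta/2$. This arc has the required properties. □

**Lemma 6.** *Assume* (H$_2$), *and let $E\cap\Sigma(R)$ be countable. For every $\eta>0$ there is a countable closed set $E'\subset E$ such that each $t\in E$ admits $t'\in E'$ with*

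$$|t-t'|\le\eta,\qquad |x(t)-x(t')|\le c\eta\quad\forall x\in C.$$

*Proof.* Put $Q=E\cap\Sigma(R)$. The set $E\setminus Q$ is the union of the compact sets

$$E_j=\{t\in E:1/(j+1)\le d(t,Q)\le1/j\},\qquad j\ge1.$$

If $Q=\emptyset$, use the single set $E_1=E$ instead. Cover each $E_j$ by finitely many open intervals $J$, centered in $E_j$, with $\int_{J\cap I}R\le\eta$. Let $E'$ consist of $Q$ and all the centers. The centers accumulate only in $Q$, so $E'$ is closed. The estimates follow from $R\ge1$ and (H$_2$). □

**Theorem 7.** *Suppose that one of the following holds:*

(i) *$p>1$.*

(ii) *$p=1$ and* (H$_1$) *holds, either with $b=0$ and an Osgood modulus, or with $\omega(s)=s$.*

(iii) (H$_2$) *holds and $E\cap\Sigma(R)$ is countable.*

*Then $(\beta)\Longrightarrow(\alpha)$, and* (FJ) *holds.*

*Proof.* Let $X=W^{1,p}\times\mathbb R^{2n}$ with the norm $\max(\|x\|,|s|)$. Let $Y=\mathbb R^{2n}\times\mathcal C(E)\times\mathbb R$ with the supremum norm over all coordinates. Given a $\mathcal C^1$ function $f$ with $f(w(z))\le0$, put

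$$\Omega=C\times S,\qquad \bar x=(z,w(z)),\qquad g(x,s)=\big(w(x)-s,\ h(\cdot,x(\cdot)),\ f(w(x))\big),$$

$$D=\{0\}\times\{u\in\mathcal C(E):u\le0\}\times\mathbb R_- .$$

The space $Y$ is separable and $g$ is $\mathcal C^1$. The convex set $D$ is compactly epi-Lipschitzian, with $\gamma=1$ and $H=[-1,1]^{2n}\times\{(-1,-1)\}$. Each derivative $T$ of $g$ satisfies, for some constant $M$,

$$\|T(x,s)\|\le M\max(\|x\|_\infty,|s|). \tag{11}$$

We check hypothesis (iii) of Theorem 3.

In case (i), $T$ is compact by (11) and the Arzelà–Ascoli theorem. So (A) holds.

In case (ii), fix $(x_0,s_0)\in\Omega$. Take products of the pieces from Proposition 5 with pieces of $S\cap B(s_0,\delta)$ of diameter at most $\gamma\delta$. By (11), they satisfy (5) with $M\gamma$ in place of $\gamma$. Again (A) holds.

In case (iii), note that

$$d((y,u,u_0),D)=\max\{0,\ \pm y_i\ (i\le2n),\ u_0,\ u(t)\ (t\in E)\}.$$

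Replacing $E$ by a countable closed subset $E'$ gives a countable minorant. Now $u$ is uniformly continuous, and so is $h$ on bounded sets. Lemma 6 therefore yields (B) on any bounded neighborhood of $\bar x$.

Thus Theorem 3 applies in all three cases. The elements of $N(D,g(\bar x))$ are the triples $\lambda=(\eta,\mu,\lambda_0)$ such that $\mu\ge0$ is concentrated on the active set, $\lambda_0\ge0$ and $\lambda_0f(w(z))=0$. The components of an $\varepsilon$-normal to $C\times S$ are $\varepsilon$-normals to the factors. So $-\lambda\circ Dg(\bar x)\in N_{\rm F}(\Omega,\bar x)$ implies

$$\eta\in N_{\rm F}(S,w(z)),\qquad-\lambda_0w^*\nabla f(w(z))-\Lambda_{\eta,\mu}\in N_{\rm F}(C,z). \tag{12}$$

First take $f\equiv-1$. Then $(\beta)$ implies $(\beta_0)$, and hence $(\alpha_0)$. Apply $(\alpha_0)$ with the parameter $(y,u,0)$ at $(x,s)$, where $s$ is a point of $S$ nearest to $w(x)+y$. This gives $(\alpha)$.

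Next take $f=f_0-f_0(w(z))$, with $f_0$ as in (FJ). If $(\alpha_0)$ held, the parameters $(0,0,u_0)$ with $u_0\downarrow0$ would give feasible arcs of smaller cost arbitrarily near $z$. So $(\beta_0)$ fails, and (12) gives (FJ). □

**Example 8.** Let $n=p=1$, $F\equiv\{-1,0,1\}$, $C_0=\{0\}$, $S=\mathbb R^2$, $E=[\frac12,1]$, $h(t,x)=x$ and $z=0$.

Write $\xi\in N^\varepsilon(C,x)$ as $\langle\xi,v\rangle=av(0)+\int_I q\dot v$, with $q\in L^\infty$. Changing $\dot x$ to $\pm1$ on small subsets of $\{\dot x=0\}$ shows that $|q|\le\varepsilon$ a.e. on that set. Its complement has measure $\|x\|$, so $|\int_I q|\le\varepsilon+\|\xi\|\|x\|$. Hence every element of $N_{\rm F}(C,z)$ vanishes on the arc $v(t)=t$. It follows that $(\beta)$ holds, and Theorem 7 gives $(\alpha)$.

On the other hand, $d(x,C)=|x(0)|+\int_I d(\dot x,\{-1,0,1\})$. By dominated convergence, its derivative at $0$ in any direction $v$ is $\|v\|$. The approximate subdifferential of this distance function at $0$ is therefore the whole dual unit ball, and the criterion of [4, Corollary 10] does not apply.

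## 5. A Counterexample

Let $\mathcal F(\omega,R)$ be the class of mappings $F$, in any dimension, that satisfy the standing assumptions, (H$_1$) with $b=0$ and some $k$, and (H$_2$) with some $c$. In this section subscripts on $x$ denote coordinates. The unit vectors $e_1,\dots,e_4$ of $\mathbb R^4$ are also regarded as constant arcs.

**Theorem 9.** *Suppose that $p=1$, $\int_0^1ds/\omega(s)<\infty$, and $E\cap\Sigma(R)$ is uncountable. Let $C_0=\mathbb R^4$. Then there exist a convex-valued $F\in\mathcal F(\omega,R)$ on $\mathbb R^4$, an arc $z\in C$ with $z_1=z_4=0$, and $r_0>0$ such that:*

(i) *If $x\in C$ and $\|x-z\|_\infty\le r_0$, then $x_4$ is constant and $\max_{t\in E}x_1(t)\ge0$.*

(ii) *Every $\xi\in N_{\rm F}(C,z)$ satisfies $\langle\xi,e_1\rangle\ge0$ and $\langle\xi,e_4\rangle=0$.*

Assertion (i) is an obstruction to lowering $x_1$, and (ii) says that no limiting normal detects it. The idea is to force nearby trajectories past the tip of a cusp, at a time that can be moved. One can then lower $x_1$ outside a thin spike, and place the spike where a given functional hardly sees it.

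*Proof.* *Step 1: the system.* By the Cantor–Bendixson theorem, there is a nonempty compact perfect set $P\subset E\cap\Sigma(R)\cap(0,1)$. Fix $t_0\in P$ and put

$$\psi(t,x)=\Big(\max\big\{d(t,P),\ \min(1,x_1^-)^2\big\}-|x_2|\Big)^+ .$$

Let $F(t,x)\subset\mathbb R^4$ be the set of velocities allowed by

$$|\dot x_1|\le R(t),\qquad1\le\dot x_2\le2R(t),\qquad\dot x_3=\omega(\min(1,|x_3|))+\psi(t,x),\qquad\dot x_4=0. \tag{13}$$

This is a control-affine system, with $\dot x_1$ and $\dot x_2$ as controls.

The function $\psi$ takes values in $[0,1]$ and is $3$-Lipschitz in $x$. By (4) and subadditivity, $F\in\mathcal F(\omega,R)$, with $k=1+3/\omega(1)$ and $c=4+\omega(1)$. Since $d(t,P)\le|t-t_0|$, the arc

$$z(t)=(0,\ 2(t-t_0),\ 0,\ 0)$$

belongs to $C$. Choose $l>0$ with $[t_0-2l,t_0+2l]\subset I$, so that $l\le\frac14$. Then choose $r_0\in(0,l]$ with $\int_0^{r_0}ds/\omega(s)<l$.

*Step 2: nearby trajectories.* Let $x\in C$ and $r:=\|x-z\|_\infty\le r_0$. We claim that $\psi(t,x(t))\equiv0$, that is,

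$$|x_2(t)|\ge\max\{d(t,P),\ x_1^-(t)^2\},\qquad\forall t\in I. \tag{14}$$

The function $x_3$ is nondecreasing and satisfies $\dot x_3\ge\omega(|x_3|)$. If $x_3(t_0+l)>0$, then

$$l\le\int_{t_0+l}^1\frac{\dot x_3}{\omega(x_3)}\,dt\le\int_0^{r_0}\frac{ds}{\omega(s)}<l,$$

which is absurd. The same argument on $[0,t_0-l]$ excludes $x_3(t_0-l)<0$. Hence $x_3=0$ on $[t_0-l,t_0+l]$. By (13) and continuity, $\psi(t,x(t))=0$ on this interval.

Outside this interval we have $|x_2(t)|\ge2|t-t_0|-l\ge|t-t_0|$, which dominates both $d(t,P)$ and $r^2$. This proves (14).

Since $x_2(0)<0<x_2(1)$, there is a time $\tau$ with $x_2(\tau)=0$. By (14), $\tau\in P$ and $x_1(\tau)\ge0$. This proves (i).

*Step 3: choice of a spike.* Keep $x$, $r$ and $\tau$ as above. Let $\xi\in N^\varepsilon(C,x)$ and $0<\delta\le\frac12$. Choose an open interval $J\subset I$ containing $\tau$ on which

$$x_1\ge-\delta^2,\qquad|x_2|\le\delta^2 .$$

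Fix an integer $N\ge1/\delta$. As $P$ is perfect, $J\cap P$ contains points $s_0<s_1<\dots<s_{4N}$. Choose pairwise disjoint compact intervals $K_j\subset J$ with $s_j\in\operatorname{int}K_j$.

The function $m=\min(R-|\dot x_1|,\ 2R-\dot x_2)$ is nonnegative a.e. and is at least $R-|\dot x_1|-|\dot x_2|$. Because $s_j\in\Sigma(R)$, we have $\int_{K_j}m=\infty$. So there is an absolutely continuous function $\theta_j$ that equals $0$ to the left of $K_j$, equals $1$ to the right of $K_j$, and satisfies $0\le\dot\theta_j\le m$.

The $N$ functions $\theta_{4i}-\theta_{4i+4}$, $0\le i<N$, add up to $\theta_0-\theta_{4N}$, whose $W^{1,1}$ norm is $2$. Therefore one of them, say $\sigma=\theta_{4i}-\theta_{4i+4}$, satisfies

$$\langle\xi,\sigma e_1\rangle\ge-2\|\xi\|/N\ge-2\delta\|\xi\|. \tag{15}$$

For this $i$, put

$$\tau'=s_{4i+2},\qquad\chi=\theta_{4i+1}+\theta_{4i+3}-1,\qquad J'=\operatorname{co}(K_{4i+1}\cup K_{4i+3}).$$

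Then $0\le\sigma\le1$, and $\sigma=1$ on $J'$. The function $\chi$ is nondecreasing and vanishes at $\tau'$. It equals $-1$ to the left of $J'$ and $1$ to the right. Also $\|\sigma\|=2$ and $\|\sigma-1\|=\|\chi\|=3$.

*Step 4: an admissible variation.* Put $\lambda=2r\delta+2\delta^2$ and define

$$\tilde x_1=x_1-\delta+(\delta+\delta^2)\sigma,\qquad\tilde x_2=x_2-x_2(\tau')+\lambda\chi,\qquad\tilde x_3=x_3,\qquad\tilde x_4=x_4 .$$

We check that $\tilde x\in C$. The first two conditions in (13) hold because $\delta+\delta^2\le1$, $\lambda\le1$, $|\dot\sigma|\le m$ and $0\le\dot\chi\le m$. It remains to show that $\psi(t,\tilde x(t))=0$.

The function $\tilde x_2$ vanishes at $\tau'\in P$ and has derivative at least $1$. Thus $|\tilde x_2(t)|\ge|t-\tau'|\ge d(t,P)$ for all $t$.

On $J'$ we have $\tilde x_1=x_1+\delta^2\ge0$. Off $J'$, the functions $x_2-x_2(\tau')$ and $\chi$ have the same sign, and $|\chi|=1$. There, (14) and $x_1^-\le r$ give

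$$|\tilde x_2|\ge|x_2|-\delta^2+\lambda\ge(x_1^-)^2+2r\delta+\delta^2\ge(x_1^-+\delta)^2\ge(\tilde x_1^-)^2 .$$

So $\tilde x\in C$.

*Step 5: the normal cone.* We have

$$\tilde x-x=\delta(\sigma-1)e_1+\rho,\qquad\|\rho\|\le2\delta^2+\delta^2+3\lambda=6r\delta+9\delta^2 .$$

With (15), this gives

$$\|\tilde x-x\|\le(3+6r+9\delta)\delta,\qquad\langle\xi,\tilde x-x\rangle\ge-\delta\langle\xi,e_1\rangle-(6r\delta+11\delta^2)\|\xi\| .$$

Insert these estimates in the definition of an $\varepsilon$-normal, divide by $\delta$, and let $\delta\to0$. Since $r\le\frac14$, we obtain

$$-\langle\xi,e_1\rangle\le5\varepsilon+6\|x-z\|_\infty\|\xi\|. \tag{16}$$

Also $C+\mathbb Re_4=C$, so $|\langle\xi,e_4\rangle|\le\varepsilon$. Weak-star convergent sequences are bounded, so passing to the limit in these two estimates proves (ii). □

**Remark 10.** The set $E$ may have measure zero, and $F$ may be compact-valued for almost every $t$. For example, let $E$ be a Cantor set of measure zero and $R(t)=1/d(t,E)$. Admissible moduli include $s^\theta$ for $0<\theta<1$, and moduli equal to $s\log^{1+\theta}(1/s)$ near $0$. A modulus equal to $s\log(1/s)$ near $0$ falls under Theorem 7.

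## 6. Applications

### 6.1. *Local Controllability and Necessary Optimality Conditions*

Following [4], we call the system *locally controllable at $z$* if there exists $a>0$ such that

$$G((0,y),0)\cap B(z,a|y|)\ne\emptyset\quad\text{for all small } y\in\mathbb R^n.$$

Only the terminal point is perturbed here, and the state constraint stays fixed.

**Theorem 11.** *Fix $p\in[1,\infty]$, a modulus $\omega$, a measurable function $R\colon I\to[1,\infty]$ and a nonempty closed set $E\subset I$. The following assertions are equivalent. In* (a)–(c), *the data range over all $n$, all $F\in\mathcal F(\omega,R)$, and all $C_0,S,h,z$ as in Section 4.*

(a) *Condition $(\beta)$ always implies the error bound $(\alpha)$.*

(b) *Condition $(\beta)$ always implies local controllability at $z$.*

(c) *The Fritz John rule* (FJ) *always holds.*

(d) *Either $p>1$, or $\omega$ is an Osgood modulus, or $E\cap\Sigma(R)$ is countable.*

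*If* (d) *fails, then* (a)–(c) *already fail for $n=4$, with $F$ convex-valued, $h$ and $f_0$ linear, and $S$ a linear subspace.*

*Proof.* By Theorem 7, (d) implies (a) and (c). Taking $x=z$ and $u=0$ in $(\alpha)$ shows that (a) implies (b).

Suppose that (d) fails. Take $F$ and $z$ from Theorem 9, and put $h(t,x)=x_1+x_4$. By Theorem 9(i), every $x\in C\cap B(z,r_0)$ that satisfies the state constraint has a constant coordinate

$$x_4\le0 . \tag{17}$$

First let $S$ be the subspace that expresses $x_4(1)=0$. A multiplier then has $\eta=(0,\eta_4e_4)$. If $\xi=-\Lambda_{\eta,\mu}\in N_{\rm F}(C,z)$, Theorem 9(ii) gives

$$0\le\langle\xi,e_1\rangle=-\mu(E),\qquad0=\langle\xi,e_4\rangle=-\eta_4-\mu(E).$$

So $\mu=0$ and $\eta=0$, and $(\beta)$ holds. But for $y=-se_4$ with $s>0$, the perturbed endpoint condition requires $x_4\equiv s$. By (17), $G((0,y),0)$ misses $B(z,r_0)$. Thus (b) fails, and so does (a).

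Now let $S=\mathbb R^8$ and $f_0(w(x))=-x_4(1)$. By (17), $z$ is a local minimizer. Every multiplier has $\eta=0$. Testing the inclusion in (FJ) on $e_1$ gives $\mu=0$, and testing it on $e_4$ then gives $\lambda_0=0$. Thus (c) fails. □

### 6.2. *Two-Point Conditions*

Without state constraints, [4, Theorem 7] allows any closed condition to be absorbed into $C$. Theorem 11 allows an initial condition. If conditions at both endpoints are absorbed, the Osgood alternative disappears.

**Corollary 12.** *In the definition of $C$, replace $x(0)\in C_0$ by $w(x)\in S_0$, where $S_0$ ranges over the closed subsets of $\mathbb R^{2n}$. Then, whatever the modulus $\omega$, each of the assertions* (a)–(c) *of Theorem 11 holds if and only if $p>1$ or $E\cap\Sigma(R)$ is countable.*

*Proof.* Case (i) of Theorem 7 uses only the closedness of $C$, and case (iii) uses only this and (H$_2$). So both cases remain valid.

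Conversely, let $p=1$ and let $E\cap\Sigma(R)$ be uncountable. Replace the third relation in (13) by $\dot x_3=\psi(t,x)$, and let $S_0$ express $x_3(0)=x_3(1)=0$. The new $F$ is globally Lipschitz in $x$, and by (4) it belongs to $\mathcal F(\omega,R)$ for every modulus $\omega$.

Every $x\in C$ satisfies $\int_I\psi(t,x(t))\,dt=0$. This gives (14) whenever $\|x-z\|_\infty\le r_0:=l$. The variations in Theorem 9 leave $x_3$ unchanged, so the rest of its proof applies. The proof of Theorem 11 then shows that (a)–(c) fail. □
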